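# On the Cryptographic Hardness of Terminal Embeddings of Subsets of $\mathbb R^N$

Claude

*Autonomous unpublished manuscript*

**Abstract.** A terminal embedding of $X\subseteq\mathbb R^N$ is a map $f:\mathbb R^N\to\mathbb R^m$ that nearly preserves the distance from every point of $X$ to every point of $\mathbb R^N$. Chiclana, Iwen, and Roach constructed such maps with distortion $\varepsilon$ and $m=O(\varepsilon^{-2}w(S_X)^2)$, where $w(S_X)$ is the Gaussian width of the unit secants of $X$. We show that, under standard cryptographic assumptions against polynomial-size circuits, their theorem has no efficient version.

If one-way functions exist, then for every $\alpha>0$ there are sets $X$, generated in polynomial time, with $w(S_X)^2=O(N^\alpha)$ and the following property. Every terminal embedding of $X$ that a polynomial-size circuit evaluates to a prescribed polynomial number of bits has $m\ge N$. Thus not even one dimension can be removed, and this remains true if distances may change by any power of $N$ fixed in advance. If one-way permutations exist, $X$ can be a smooth closed curve of bounded diameter and constant reach.

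Assuming one-way functions, we also obtain curves for which $m\ge(\frac{1-\varepsilon}{1+\varepsilon}-8\delta)^2N$, for any small fixed $\delta$. This bound holds even when only $\lceil\log_2N\rceil$ bits of precision are required, an additive error $\delta$ is allowed, and nearest points are easy to approximate in a tube of constant radius. In contrast, $O(\varepsilon^{-2})$ unrestricted nearest-point queries suffice to evaluate an embedding of any closed set in dimension $O(\varepsilon^{-2}w(S_X)^2)$.

## 1 Introduction

The Johnson–Lindenstrauss (JL) lemma [16] compresses $n$ points of $\mathbb R^N$ into $O(\varepsilon^{-2}\log n)$ dimensions with a single matrix, which is cheap to apply however complicated the points are. It gives no guarantee for a new point chosen with knowledge of that matrix. Elkin, Filtser, and Neiman [9] introduced a notion that does. A map $f:\mathbb R^N\to\mathbb R^m$ is a **terminal embedding** of $X$ with distortion $\varepsilon$ if
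$$(1-\varepsilon)\|x-y\|\le\|f(x)-f(y)\|\le(1+\varepsilon)\|x-y\|\qquad\forall x\in X,\ \forall y\in\mathbb R^N.\tag{1.1}$$

For $n$-point sets, Mahabadi, Makarychev, Makarychev, and Razenshteyn [19] obtained (1.1) with $m=O(\varepsilon^{-4}\log n)$, and Narayanan and Nelson [20] reached $m=O(\varepsilon^{-2}\log n)$. Chiclana, Iwen, and Roach [6, Theorem 1.1] then treated arbitrary sets. They proved that one can take
$$m=O\big(\varepsilon^{-2}w(S_X)^2\big),\tag{1.2}$$
where $S_X$ is the set of unit secants of $X$ and $w$ is the Gaussian width. For a smooth closed curve of length $\ell$ and reach $\tau$, this gives $m=O(\varepsilon^{-2}\log(\ell/\tau))$ [6, Corollary 1.4].

The proofs in [6] are constructive, but evaluating $f(y)$ involves finding a nearest point of $X$ and satisfying constraints indexed by a net of secants. For finite sets, Cherapanamjeri and Nelson [5] reduced the evaluation time to roughly $n^{1-\Theta(\varepsilon^2)}+N$ with nearly linear space. This is still exponential in $\log n$, the quantity that controls the dimension.

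The known lower bounds on $m$, such as [15, 18], concern existence and so cannot exceed (1.2). In this paper we ask which dimension is attainable when $f$ must also be efficient. In the worst case, the answer is $N$.

### 1.1 The Cost of Compressive Classification with Manifold Models

The application that motivates [6] is to classify a noisy signal $y$ by comparing $f(y)$ with the images of several model manifolds. The experiments there show better accuracy than linear JL maps achieve, at a far higher computational cost.

A manifold model usually comes with a short description, such as a parametrization or a generative network. One might hope to use it to compute $f(y)$ in time polynomial in $N$, perhaps after lengthy preprocessing or with a worse dimension. We show that for some models this hope fails for every choice of $f$, whether or not $f$ extends a linear map.

### 1.2 The Main Results and Their Consequences

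A Boolean circuit **computes $f$ to $p$ bits** if, given any $y\in2^{-p}\mathbb Z^N\cap[-4,4]^N$, it outputs $\tilde f(y)$ with $\|\tilde f(y)-f(y)\|\le2^{-p}$. Inputs and outputs are written in fixed-point binary. The circuit may depend arbitrarily on $X$, so preprocessing is free. Accordingly, one-way functions and permutations are always assumed secure against polynomial-size circuits.

Throughout, fix $\alpha\in(0,1/3]$, set $k=\lceil N^\alpha\rceil$, and take $N$ large.

**Theorem 1.1.** *Assume that one-way functions exist, and fix an integer $A\ge1$. There are a polynomial $p$ and sets $X_N\subseteq[0,1]^N$, each the image of $\{0,1\}^k$ under a polynomial-time map, such that the following holds for every polynomial $P$ and all sufficiently large $N$. If $f:\mathbb R^N\to\mathbb R^m$ satisfies*
$$N^{-A}\|x-y\|\le\|f(x)-f(y)\|\le N^{A}\|x-y\|\qquad\forall x\in X_N,\ \forall y\in\mathbb R^N\tag{1.3}$$
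*and is computed to $p(N)$ bits by a circuit of size at most $P(N)$, then $m\ge N$.*

The identity map attains this bound. Without the efficiency requirement, (1.2) gives dimension $O(\varepsilon^{-2}N^\alpha)$ for the same sets.

The same gap occurs for manifolds. By an **explicit curve** we mean a smooth closed embedded curve $\Gamma_N\subseteq\mathbb R^N$ of diameter $O(1)$ and length $O(2^k)$, with a parametrization that can be evaluated to $p$ bits in time polynomial in $N$ and $p$. If its reach is bounded below by a constant, it has terminal embeddings in dimension $O(\varepsilon^{-2}N^\alpha)$.

**Theorem 1.2.** *Assume that one-way permutations exist, and fix an integer $A\ge 1$. Then the conclusion of Theorem 1.1 holds, for some polynomial $p$, with $X_N$ replaced by an explicit curve whose reach is at least a positive absolute constant.*

The proofs of these theorems use exponentially small distances. Our next result shows that a linear lower bound survives when small distances are ignored altogether.

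**Theorem 1.3.** *Assume that one-way functions exist, and fix a rational $\delta\in(0,1)$. There are explicit curves $\Gamma_N$ of reach $\Omega(\delta^2)$ with the following properties.*

1. *Given $\eta>0$ and a rational $y$ with $d(y,\Gamma_N)\le\delta/20$, one can find the parameter of a point $x\in\Gamma_N$ with $\|y-x\|\le d(y,\Gamma_N)+\eta$ in time polynomial in the input length and $1/\eta$.*
2. *Fix constants $0<a\le b$ and a polynomial $P$, and let $N$ be sufficiently large. Suppose that $f:\mathbb R^N\to\mathbb R^m$ satisfies*
$$\begin{aligned}\|f(x)-f(y)\|&\le b\|x-y\|+b\delta&&\forall x\in\Gamma_N,\ \forall y\in\mathbb R^N,\\ \|f(x)-f(x')\|&\ge a\|x-x'\|-b\delta&&\forall x,x'\in\Gamma_N,\end{aligned}\tag{1.4}$$
*and is computed to $\lceil\log_2N\rceil$ bits by a circuit of size at most $P(N)$. Then*
$$\sqrt{m/N}\ge a/b-8\delta.$$

For example, take $\delta=2^{-10}$ and $\varepsilon=0.1$. Then every efficient map satisfying (1.1) for $\Gamma_N$ has $m\ge0.65N$ once $N$ is large.

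Condition (1.4) also covers the Lipschitz extensions provided by Kirszbraun's theorem. Hence a JL embedding of $\Gamma_N$ with fixed distortion into $o(N)$ dimensions has no efficient $O(1)$-Lipschitz extension to $\mathbb R^N$.

Under (1.4), the term $a/b$ is sharp. If $\sqrt{m/N}$ exceeds $a/b$ by a fixed amount, then $b$ times a random orthogonal projection satisfies (1.4), by [1]. For the stronger condition (1.1) at this low precision, we do not determine the best constant.

All three lower bounds disappear if nearest points can be found everywhere.

**Proposition 1.4.** *Let $X\subseteq\mathbb R^N$ be closed with at least two points, and let $\varepsilon\in(0,1)$. There is a map satisfying (1.1) and (1.2) that can be evaluated with $O(\varepsilon^{-2})$ exact nearest-point queries to $X$ and $O(\varepsilon^{-2}mN)$ arithmetic operations and square roots.*

**Remark 1.5.** An unconditional proof of Theorem 1.1 would show that $\mathsf{NP}\not\subseteq\mathsf{P/poly}$. Indeed, if $\mathsf{NP}\subseteq\mathsf{P/poly}$, small circuits find a point $x_0\in X_N$ nearest to $y$. They then compute the constant-distortion terminal embedding $y\mapsto(\Phi x_0,\|y-x_0\|)$ of [9], where $\Phi$ is a JL matrix.

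The closest earlier results come from adversarial robustness. Pseudorandomness was used in [4, 8] to build classification problems that admit robust classifiers but no efficient ones, and we borrow this idea. Hardt and Woodruff [13], and more recently Cohen and Stemmer [7], gave efficient attacks on *linear* sketches. In the other direction, Bogdanov, Rosen, Vafa, and Vaikuntanathan [3] showed under a hardness assumption that rounded JL maps resist efficient attacks on bounded integer grids, with distortion at least of order $\sqrt{N/m}$.

To obtain dimension bounds we need attacks on arbitrary, possibly discontinuous, maps. Lemma 3.1 adapts the pigeonholing over scales used in quantitative differentiation (see, e.g., [2]) to maps that merely pass polynomially many tests at most points. Lemma 3.2 is a Gaussian coupling in the spirit of the online tampering in [10] and of Klartag's use of stochastic localization along fibers [17].

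Section 2 collects the results we quote. Section 3 proves the three theorems, and Section 4 proves Proposition 1.4.

## 2 Notation and Preliminaries

We write $\|\cdot\|$ for the Euclidean norm of a vector and the Frobenius norm of a matrix or tensor. For a random vector, $\|Z\|_{L^2}=(\mathbb E\|Z\|^2)^{1/2}$. The letters $c,C$ denote positive absolute constants.

The set $S_X$ of **unit secants** is the closure of $\{(x-x')/\|x-x'\|:x\ne x'\in X\}$. The **Gaussian width** of $S$ is $w(S)=\mathbb E\sup_{x\in S}\langle g,x\rangle$, with $g$ standard Gaussian. The **reach** of a closed set is the supremum of all $\tau$ such that every point at distance less than $\tau$ from the set has a unique nearest point in it.

**Federer's criterion** [11, Theorem 4.18]. A smooth closed submanifold $\Gamma$ has reach at least $\tau$ if and only if $d(x'-x,T_x\Gamma)\le\|x'-x\|^2/(2\tau)$ for all $x,x'\in\Gamma$.

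**Pseudorandom generators.** Suppose that one-way functions exist. Then for every polynomial $\ell(k)>k$ there is a polynomial-time map $G:\{0,1\}^k\to\{0,1\}^{\ell(k)}$ with the following property [14]. For every polynomial-size family of circuits, possibly randomized, the acceptance probabilities on $G(s)$ with $s$ uniform and on a uniform string differ by $k^{-\omega(1)}$. The same holds for two independent samples.

If one-way permutations exist, one can also arrange that the first $k$ bits of $G(s)$ equal $\pi(s)$ for a permutation $\pi$ of $\{0,1\}^k$. This is the Blum–Micali–Yao generator with the Goldreich–Levin predicate, with its final state included in the output [12, Sections 2.5, 3.3, 3.4]. Note that polynomials in $N$ are bounded by polynomials in $k$.

**Reed–Solomon vectors.** Let $q$ be the power of $4$ with $100k\le q<400k$, so that $q^2=o(N)$. Read $s\in\{0,1\}^k$ as the coefficients of a polynomial over $\mathbb F_q$. Let $\mathbf c_s\in\mathbb R^{q^2}$ be $q^{-1/2}$ times the indicator of its graph, placed in the last $q^2$ coordinates of $\mathbb R^N$. These are unit vectors with pairwise inner products in $[0,1/100]$. Therefore
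$$\Big\|\sum_s\beta_s\mathbf c_s\Big\|\ge0.97\|\beta\|\quad\text{whenever $\beta$ has at most six nonzero entries.}\tag{2.1}$$

**Sudan's algorithm** [21]. Given $W\subseteq\mathbb F_q^2$, one can list, in time polynomial in $q$, all polynomials of degree less than $k$ whose graphs contain more than $\lceil\sqrt{2k|W|}\,\rceil$ points of $W$.

## 3 The Lower Bounds and Their Proofs

Each proof turns a circuit for $f$ into an efficient test. The terminal condition forces points of the set to pass the test. If $m$ is too small, a random point fails with noticeable probability. This is impossible when the points of the set are pseudorandom. We first develop the two tests, and then show how to pass a well-behaved curve through the relevant points.

### 3.1 Detecting the Loss of a Single Dimension

Let $D\ge1$ be an integer, let $m<N$, and let $h:\mathbb Z^N\to\mathbb Q^m$ be arbitrary. Let $K$ be the least power of two with $K\ge512N^5D^4$, and set
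$$L=K^3,\qquad M=K^{2L+7},\qquad V=4ND^2,\qquad\Lambda=\{0,\dots,M-1\}^N.$$
For $0\le j\le L$ and $1\le i\le N$, define
$$r_j=K^{2j},\qquad\Delta_{i,j}(u)=\frac{h(u+r_je_i)-h(u)}{r_j}.$$

For $j<L$, partition $\mathbb Z^N$ into cubical **cells** of side $Kr_j$. The corner of the cell containing $u$ is $\lfloor u\rfloor_j=Kr_j\lfloor u/(Kr_j)\rfloor$. Let $J_j(u)$ be the $m\times N$ matrix whose $i$th column is $\Delta_{i,j+1}(\lfloor u\rfloor_j)$.

Since $m<N$, a fixed Gaussian elimination procedure finds a vector of $\ell_\infty$ norm $V$ in the kernel of $J_j(u)$. Round its coordinates to nearest integers and call the result $v_j(u)$. Then $\|v_j(u)\|_\infty=V$, and $v_j(u)$ depends only on the cell of $u$.

Call $u$ **good** if $u\in\Lambda$ and
$$D^{-1}\|u-z\|\le\|h(u)-h(z)\|\le D\|u-z\|\tag{3.1}$$
for every $z$ in the list
$$u+r_je_i\quad(i\le N,\ j\le L),\qquad\lfloor u\rfloor_j\quad(j<L),\qquad u+r_jv_j(u)\quad(j<L).$$
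Deciding whether $u\in\Lambda$ is good takes $O(NL)$ evaluations of $h$ in $[-M,2M]^N$, together with polynomial-time rational arithmetic. Both $L$ and $\log M$ are polynomially bounded in $N$ and $D$.

**Lemma 3.1.** *More than a $K^{-6}$ fraction of the points of $\Lambda$ are not good.*

*Proof.* Suppose otherwise, and let $y$ be uniform in $\Lambda$. If $z\in\mathbb Z^N$ and $\|z\|_1\le2r_L$, the laws of $y$ and $y+z$ differ by at most $\|z\|_1/M\le K^{-6}$ in total variation. In particular,
$$\mathbb P(y+z\text{ is not good})\le2K^{-6}.\tag{3.2}$$

*Step 1: two consecutive scales have nearly equal difference quotients.* Let $\bar\Delta_{i,j}(u)$ equal $\Delta_{i,j}(u)$ if $u$ is good, and $0$ otherwise. Then $\|\bar\Delta_{i,j}\|\le D$, so the energies
$$E_j=\sum_i\mathbb E\|\bar\Delta_{i,j}(y)\|^2$$
lie in $[0,ND^2]$. By telescoping, some $j<L$ has $E_j-E_{j+1}\le ND^2K^{-3}$. Fix this $j$, and write $r=r_j$ and $R=K^2r$.

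For a given $i$, put
$$d_l=\bar\Delta_{i,j}(y+lre_i),\qquad d'_l=\bar\Delta_{i,j+1}(y+lre_i).$$
By (3.2), outside an event of probability at most $4K^{-4}$, all the points $y+lre_i$ with $0\le l<2K^2$ are good. In that case
$$d'_l=K^{-2}\sum_{t=l}^{l+K^2-1}d_t\quad\text{and hence}\quad\|d'_l-d'_0\|\le\frac{2D}K\qquad(0\le l\le K).\tag{3.3}$$

With $\bar d=K^{-2}\sum_{l<K^2}d_l$, we have the identity
$$K^{-2}\sum_{l<K^2}\|d_l-d'_0\|^2=K^{-2}\sum_{l<K^2}\|d_l\|^2-\|d'_0\|^2-2\langle\bar d-d'_0,d'_0\rangle.$$
The last term vanishes when (3.3) holds, and its absolute value is always at most $4D^2$. Also, $\mathbb E\|d_l\|^2\le\mathbb E\|d_0\|^2+D^2K^{-6}$. Thus the expectation of the left side, summed over $i$, is at most
$$E_j-E_{j+1}+ND^2(K^{-6}+16K^{-4})\le2ND^2K^{-3}.$$

All terms on the left are nonnegative. So for each $i$ there is an $l<K$ with $\mathbb E\|d_l-d'_0\|^2\le2ND^2K^{-2}$. Use (3.3) to replace $d'_0$ by $d'_l$, and then shift $y+lre_i$ back to $y$. This gives
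$$\mathbb E\|\bar\Delta_{i,j}(y)-\bar\Delta_{i,j+1}(y)\|\le\frac{\sqrt{2N}D}K+\frac{2D}K+\frac{8D}{K^4}+\frac{2D}{K^6}\le\frac{6ND}K.\tag{3.4}$$

*Step 2: one matrix describes most small steps in a cell.* Put $\theta=1/(4ND)$. Call $u$ **regular** if it is good and
$$\|\Delta_{i,j}(u)-J_j(u)e_i\|\le\theta\qquad\text{for all }i.$$

Suppose that $y$ and $y+Re_i$ are good. Since $\lfloor y+Re_i\rfloor_j=\lfloor y\rfloor_j+Re_i$, comparing each of these points with its corner in (3.1) gives
$$\|\Delta_{i,j+1}(y)-J_j(y)e_i\|\le\frac{2D\cdot Kr\sqrt N}{R}\le\frac\theta2.$$
By (3.2), (3.4), and Markov's inequality,
$$\mathbb P(y\text{ is not regular})\le3NK^{-6}+N\cdot\frac{6ND}K\cdot\frac2\theta\le\frac{50N^3D^2}K.\tag{3.5}$$

*Step 3: a walk near the kernel.* For each cell in $\Lambda$, choose a coordinatewise monotone lattice path $0=v^0,v^1,\dots,v^{NV}=v$ to the cell's vector $v=v_j$. If the path is shorter than $NV$, repeat its endpoint.

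Call $y$ **interior** if $y+r\{-V,\dots,V\}^N$ lies in the cell of $y$. This fails with probability at most $2NV/K$. For each $t$, the map $y\mapsto y+rv^t$ is injective on interior points, because it translates the interior points of each cell within that cell. By (3.5), the probability that $y$ is not interior, or that some $y+rv^t$ is not regular, is at most
$$\frac{2NV}K+(NV+1)\frac{50N^3D^2}K\le\frac{258N^5D^4}K<1.$$

Choose $y$ for which neither failure occurs, and let $J=J_j(y)$. Each nontrivial step of the path changes $h$ by $\pm r\Delta_{i,j}(u)$ for some $i$ and some regular $u$ in the same cell. Summing over the path,
$$\|h(y+rv)-h(y)-rJv\|\le rNV\theta=\frac{rV}{4D}.$$
The columns of $J$ have norm at most $D+\theta\le2D$, and $v$ is within $1/2$ of a kernel vector in each coordinate. Hence $\|Jv\|\le ND=V/(4D)$. It follows that
$$\|h(y+rv)-h(y)\|\le\frac{rV}{2D}<\frac{\|rv\|}D.$$
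This contradicts the goodness of $y$. ∎

### 3.2 Nearby Gaussian Points with Uncorrelated Images

Let $n\ge2$, and let $h:\mathbb R^n\to\mathbb R^m$ be measurable with $\|h\|\le B$. Given a standard Gaussian vector $Y$, we construct another one, $Y'$. The idea is to split $Y$ into small increments and resample, in each increment, only the at most $m$ directions that affect the expected value of $h$ to first order.

Set $T=n^4$, $T'=T-n^3$, and $\sigma_i=\sqrt{1-i/T}$. For $1\le i,l\le T$, draw $\zeta_i,\eta_i\sim\mathcal N(0,I/T)$ and $g_{i,l}\sim\mathcal N(0,I)$, independently of each other and of $Y$. Let $\hat g_{i,l}$ be $g_{i,l}$ with its coordinates rounded to multiples of $n^{-2}$. Put
$$\xi_i=\zeta_i+\frac1T\Big(Y-\sum_l\zeta_l\Big).$$
These vectors sum to $Y$. Computing covariances shows that they are independent with law $\mathcal N(0,I/T)$.

Start from $Z_0=0$. For $i\le T'$, let $\Pi_i$ be the orthogonal projection onto the row space of
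$$\hat J_i=\frac1{T\sigma_{i-1}}\sum_{l=1}^Th(Z_{i-1}+\sigma_{i-1}g_{i,l})\,\hat g_{i,l}^{\top}.$$
For $i>T'$, let $\Pi_i=I$. In both cases define
$$Z_i=Z_{i-1}+(I-\Pi_i)\xi_i+\Pi_i\eta_i,$$
and finally set $Y'=Z_T$.

**Lemma 3.2.** *The vector $Y'$ is standard Gaussian, and $\mathbb E\|Y-Y'\|^2\le2m+2$. Moreover, if $Y''$ is an independent copy of $Y$, then*
$$\mathbb E\|h(Y)-h(Y')\|^2\ge\mathbb E\|h(Y)-h(Y'')\|^2-8B^2/n.$$

*Proof.* Let $\mathcal F_i$ be generated by the $\xi_t,\eta_t$ with $t\le i$ and the $g_{t,l}$ with $t\le i+1$. Then $Z_{i-1}$ and $\Pi_i$ are $\mathcal F_{i-1}$-measurable, as is $\hat J_i$ when $i\le T'$. Hence $Z_i-Z_{i-1}$ has law $\mathcal N(0,I/T)$ and is independent of $\mathcal F_{i-1}$. So $Y'$ is standard Gaussian.

The terms of $Y-Y'=\sum_i\Pi_i(\xi_i-\eta_i)$ are martingale differences. Therefore
$$\mathbb E\|Y-Y'\|^2=\frac2T\sum_i\mathbb E\operatorname{rank}\Pi_i\le2m+2.$$

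For $i\le T'$, let $H_i(z)=\mathbb Eh(z+\sigma_ig)$ with $g$ standard Gaussian, and note that $\sigma_i^2\ge1/n$. Differentiating the Gaussian density gives
$$\nabla H_i(z)=\sigma_i^{-1}\mathbb E[h(z+\sigma_ig)g^\top],\qquad\nabla^2H_i(z)=\sigma_i^{-2}\mathbb E[h(z+\sigma_ig)\otimes(gg^\top-I)].$$
Bessel's inequality now yields $\|\nabla^2H_i\|^2\le2B^2n^2$.

Let $J_i=\nabla H_{i-1}(Z_{i-1})$. The sampling and rounding errors in $\hat J_i$ satisfy
$$\|J_i-\hat J_i\|_{L^2}\le B\sqrt n\,\big(\sqrt{n/T}+n^{-3/2}\big)=2B/n.\tag{3.6}$$

Define $R_i$ by
$$H_i(Z_i)-H_{i-1}(Z_{i-1})=J_i(Z_i-Z_{i-1})+R_i.$$
Conditionally on $\mathcal F_{i-1}$, regard $R_i$ as a function of the Gaussian increment $Z_i-Z_{i-1}$. Both this function and its gradient have mean zero. Two applications of the Gaussian Poincaré inequality give
$$\mathbb E\|R_i\|^2\le2B^2n^2/T^2.\tag{3.7}$$

By the choice of $\Pi_i$, we have $\hat J_i(Z_i-Z_{i-1})=\hat J_i\eta_i$. With $\mu=\mathbb Eh(Y)=H_0(0)$, it follows that
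$$H_{T'}(Z_{T'})-\mu=\sum_{i\le T'}\hat J_i\eta_i+\sum_{i\le T'}(J_i-\hat J_i)(Z_i-Z_{i-1})+\sum_{i\le T'}R_i.$$
The first sum has conditional mean zero given $Y$, since $\eta_i$ is independent of $(\hat J_i,Y)$. The other two are sums of martingale differences. By (3.6) and (3.7), their $L^2$ norms are at most $2B/n$ and $\sqrt2B/n$.

The increments after time $T'$ are independent of $(Y,Z_{T'})$, so $\mathbb E[h(Y')\mid Y]=\mathbb E[H_{T'}(Z_{T'})\mid Y]$. We conclude that
$$\big\|\mathbb E[h(Y')\mid Y]-\mu\big\|_{L^2}\le4B/n.$$
By Cauchy–Schwarz, $\mathbb E\langle h(Y)-\mu,h(Y')-\mu\rangle\le4B^2/n$. Expanding the two squared distances in the statement completes the proof. ∎

### 3.3 Curves of Large Reach Through Prescribed Points

Fix a smooth cutoff $\chi:\mathbb R\to[0,1]$ that equals $1$ on $[-1,1]$ and vanishes outside $(-4/3,4/3)$. The usual choice built from $e^{-1/t}$ is computable in polynomial time. Set $\varphi(t)=(1-t^2)\chi(t)$. We identify $\{0,1\}^k$ with $\mathbb Z/2^k\mathbb Z$ by binary expansion.

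**Lemma 3.3.** *Let $k\ge4$ and $\lambda\in(0,1]$. Suppose that the points $x_j\in\mathbb R^N$, $j\in\mathbb Z/2^k\mathbb Z$, have norm at most $3$. Suppose also that $\|\sum_j\beta_jx_j\|\ge\lambda\|\beta\|$ whenever $\beta$ has at most six nonzero entries. Then*
$$\gamma(t)=\sum_{j\in\mathbb Z}\varphi(t-j)x_j,\qquad t\in\mathbb R/2^k\mathbb Z,$$
*is a smooth closed embedded curve through all the $x_j$. It has diameter at most $C$, length at most $C2^k$, and reach at least $c\lambda^2$.*

*Proof.* We have $\gamma(j)=x_j$. Near any $t$ at most three terms contribute, so $\gamma$, $\gamma'$, and $\gamma''$ are bounded by an absolute constant. This gives the diameter and length bounds.

Consider the coefficient curve $\beta(t)=(\varphi(t-j))_{j\in\mathbb Z}$ on $\mathbb R$. Its first positive entry has index $\lfloor t\rfloor$. On $[j,j+1]$ we have $\beta_{j+1}(t)-\beta_j(t)=2(t-j)-1$. Thus $\beta$ is injective and its derivative never vanishes. By compactness and invariance under integer shifts, $\|\beta(t)-\beta(u)\|\ge c|t-u|$ when $|t-u|\le3$. At larger distances the supports are disjoint, and each vector has an entry of size at least $3/4$.

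Since $2^k\ge16$, the same estimates hold on the circle. Writing $|t-u|$ for distance on the circle, we obtain
$$\|\gamma(t)-\gamma(u)\|\ge c\lambda\min\{|t-u|,1\}.$$
So $\gamma$ is an embedding. Taylor's theorem and the diameter bound give
$$d\big(\gamma(u)-\gamma(t),\,\mathbb R\gamma'(t)\big)\le C\min\{|t-u|,1\}^2\le C\lambda^{-2}\|\gamma(u)-\gamma(t)\|^2.$$
Federer's criterion yields the reach bound. ∎

The curve is explicit whenever $j\mapsto x_j$ is computable in polynomial time.

### 3.4 Proofs of the Main Results

*Proof of Theorem 1.1.* Use the parameters of Section 3.1 with $D=2N^A$. Let $G$ be a pseudorandom generator with $N\log_2M$ output bits, and read $G(s)$ as a point of $\Lambda$. Define
$$X_N=\{G(s)/M:s\in\{0,1\}^k\}.$$
Choose a polynomial $p$ with $2^{p(N)}\ge2DM$.

Suppose that $f$ is as in the theorem, with circuit $\tilde f$, and that $m<N$. Set $h(u)=M\tilde f(u/M)$ on $[-M,2M]^N\cap\mathbb Z^N$, and $h=0$ elsewhere. For distinct $u,z$ in this box, $h(u)-h(z)$ differs from $M(f(u/M)-f(z/M))$ by at most
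$$2M2^{-p(N)}\le1/D\le\|u-z\|/D.$$
If $u/M\in X_N$, then (1.3) therefore implies (3.1) for every $z$ in the box. Thus every output of $G$ is good.

By Lemma 3.1, a uniform point of $\Lambda$ fails to be good with probability greater than $K^{-6}$, which is at least an inverse polynomial in $N$. Goodness is decided by a polynomial-size circuit. For large $N$, this contradicts the pseudorandomness of $G$. ∎

*Proof of Theorem 1.2.* Keep the same parameters. Take a generator $G(s)=(\pi(s),u(s))\in\{0,1\}^k\times\Lambda$ with $\pi$ a permutation. Let $\kappa$ be the largest power of two not exceeding $1/(10N)$, and set
$$x_s=\mathbf c_{\pi(s)}+\kappa u(s)/M.$$
The second term has norm at most $1/10$. By (2.1) and the injectivity of $\pi$, Lemma 3.3 applies with $\lambda=1/2$, since $0.97-\sqrt6/10>1/2$. Let $\Gamma_N$ be the resulting curve, and choose $p$ with $2^{p(N)}\ge2DM/\kappa$.

Suppose again that an admissible $f$ has $m<N$. On input $(\sigma,u)\in\{0,1\}^k\times\Lambda$, test whether $u$ is good for the map
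$$h_\sigma(z)=\frac M\kappa\,\tilde f(\mathbf c_\sigma+\kappa z/M).$$
All queries are valid inputs to the circuit, because $q^{-1/2}$ and $\kappa/M$ are powers of two no smaller than $2^{-p(N)}$.

As in the previous proof, every $G(s)$ passes, since $x_s\in\Gamma_N$. For each fixed $\sigma$, Lemma 3.1 shows that a uniform $u$ fails with probability greater than $K^{-6}$. This contradicts pseudorandomness. ∎

*Proof of Theorem 1.3.* Put $n=N-q^2$ and $p=\lceil\log_2N\rceil$. For $y\in\mathbb R^n$, round $(y/\sqrt n,0)\in\mathbb R^N$ to the grid $2^{-p}\mathbb Z^N$. Let $[y]$ be the result if its norm is at most $2$, and $0$ otherwise. For standard Gaussian $Y$,
$$\big\|[Y]-(Y/\sqrt n,0)\big\|_{L^2}=o(1).\tag{3.8}$$

*The curve.* Polynomially many uniform bits suffice to generate, in polynomial time, a rational vector that can be coupled with $Y$ so that the two are within $2^{-N}$, except with probability $2^{-N}$. For example, use the Box–Muller transform. Rounding this vector as above gives a **simulated** value of $[Y]$. It is always a grid point of norm at most $2$ supported on the first $n$ coordinates.

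Let $y_s$ be the simulated value obtained when the uniform bits are replaced by $G(s)$. Set
$$x_s=y_s+\delta\mathbf c_s.$$
By (2.1), Lemma 3.3 applies with $\lambda=\delta/2$. This defines an explicit curve $\Gamma_N$ of reach $\Omega(\delta^2)$.

*Part 1.* Let $\gamma(t)$ be a nearest point to $y$, and let $j$ be an integer nearest to $t$. Then $\varphi(t-j)\ge3/4$. Let $z$ consist of the last $q^2$ coordinates of $y/\delta$. It is within $1/20$ of $\sum_i\varphi(t-i)\mathbf c_i$, so the two vectors differ by more than $1/(4\sqrt q)$ in at most $q/25$ coordinates.

Let $W\subseteq\mathbb F_q^2$ be the set of coordinates where $z$ is at least $1/(2\sqrt q)$. At most three graphs contribute to the sum, so $|W|\le4q$. Moreover, $W$ contains at least $q-2k-q/25\ge0.9q$ points of the graph indexed by $j$. Since $\sqrt{2k|W|}\le0.3q$, Sudan's algorithm returns a list containing $j$. For each listed index $j'\in\{0,1\}^k$, search $[j'-\frac12,j'+\frac12]$ on a mesh of width $c\eta$, and return the best parameter found.

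*Part 2.* Decreasing $a$ and increasing $b$ preserves (1.4). As the final estimate has slack, we may take both to be rational. Dividing by $b$, we may then assume $b=1$, with $\|\tilde f-f\|=o(1)$ uniformly on the grid. Define
$$h(y)=\tilde f([y])-\tilde f(0).$$
Comparing $[y]$ and $0$ with any $x_s$ in (1.4) shows that $\|h\|\le11$. Let $Y,Y',Y''$ be as in Lemma 3.2. We claim that, with probability $1-o(1)$,
$$\begin{aligned}\|h(Y)-h(Y')\|&\le\|[Y]-[Y']\|+5\delta,\\ \|h(Y)-h(Y'')\|&\ge a\|[Y]-[Y'']\|-6\delta.\end{aligned}\tag{3.9}$$

First we check that a polynomial-size circuit can simulate this experiment. Generate all Gaussian vectors to accuracy $2^{-N}$, and perform the vector operations to the same accuracy. The row space of $\hat J_i$ is that of a rational matrix determined by the rounded query points and the $\hat g_{i,l}$. Hence $\Pi_i$ can be computed exactly from these data.

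As long as all earlier roundings agree, the simulated and exact runs use the same projections. Each $Z_i$ is a sum of projections of the sampled vectors. So, outside an event of probability $o(1)$, corresponding real quantities differ by at most $2^{-N}N^{O(1)}$.

In the exact run, polynomially many scalars are rounded. Each is Gaussian with variance at least $1/n$, and each rounding grid has spacing at least $N^{-2}$. The probability that any of them lies within $2^{-N}N^{O(1)}$ of a rounding boundary is therefore $o(1)$. Thus the simulation reproduces $[Y],[Y'],[Y'']$ with probability $1-o(1)$. From these three points the circuit decides whether (3.9) holds.

Now run the simulation with $G(s)$ and $G(s')$ in place of the bits for $Y$ and $Y''$. The simulated values of $[Y]$ and $[Y'']$ are then $y_s$ and $y_{s'}$. Since $\|x_s-y_s\|=\delta$, condition (1.4) gives, for every $z\in\mathbb R^N$,
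$$\|f(y_s)-f(x_s)\|\le2\delta,\qquad\|f(z)-f(x_s)\|\le\|z-y_s\|+2\delta,$$
as well as
$$\|f(x_s)-f(x_{s'})\|\ge a\|y_s-y_{s'}\|-\delta.$$
By the triangle inequality, the simulated version of (3.9) always holds for large $N$. Pseudorandomness now proves the claim.

All quantities in (3.9) are bounded, so the exceptional event contributes $o(1)$ to their $L^2$ norms. Combining (3.8), (3.9), and Lemma 3.2, we find
$$\begin{aligned}a\sqrt2-6\delta-o(1)&\le\|h(Y)-h(Y'')\|_{L^2}\\&\le\|h(Y)-h(Y')\|_{L^2}+o(1)\\&\le\sqrt{2m/n}+5\delta+o(1).\end{aligned}$$
Since $n/N\to1$ and $11/\sqrt2<8$, the theorem follows. ∎

## 4 Evaluating Terminal Embeddings with a Nearest-Point Oracle

Cherapanamjeri and Nelson [5] find violated constraints by near-neighbor search in auxiliary sets of normalized secants. We follow their separation-oracle approach, but relax the constraints so that the searches take place in $X$ itself.

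*Proof of Proposition 1.4.* Let $\theta=\varepsilon/12$. By [6, Corollary 3.2], there is a matrix $\Phi$ with $O(\varepsilon^{-2}w(S_X)^2)$ rows such that $\big|\|\Phi v\|-\|v\|\big|<\theta/6$ on the convex hull of $S_X$.

Given $y$, query a nearest point $x_0\in X$ and put $r=\|y-x_0\|$. Here and below, the oracle breaks ties by a fixed rule. Define
$$e_z(x)=\langle\Phi^\top z-(y-x_0),\,x-x_0\rangle.$$
By [6, Lemma 3.4], there is a $z^*$ with $\|z^*\|\le r$ and $|e_{z^*}(x)|\le\theta r\|x-x_0\|$ for all $x\in X$. We look for $z$ with $\|z\|\le r$ satisfying the weaker condition
$$|e_z(x)|\le\theta\big(r^2+\|x-x_0\|^2\big)\qquad\forall x\in X.\tag{4.1}$$

Completing the square shows that $\pm e_z(x)-\theta\|x-x_0\|^2$ is maximized over $X$ at any point nearest to
$$x_0\pm\frac{\Phi^\top z-(y-x_0)}{2\theta}.$$
Hence two queries either verify (4.1) or produce a violating point $x\ne x_0$.

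Start at $z=0$. Whenever a violating $x$ is found, set
$$u=\operatorname{sign}(e_z(x))\,\frac{\Phi(x-x_0)}{\|x-x_0\|},$$
and replace $z$ by the projection of $z-\theta ru/4$ onto the centered ball of radius $r$. A violation implies $|e_z(x)|>2\theta r\|x-x_0\|$, and so $\langle z-z^*,u\rangle\ge\theta r$. Since $\|u\|\le2$, each update decreases $\|z-z^*\|^2$ by at least $\theta^2r^2/4$. There are therefore at most $4/\theta^2$ updates. If $r=0$, there are none.

With the final $z$, output
$$f(y)=\Big(\Phi x_0+z,\ \sqrt{r^2-\|z\|^2}\Big),$$
as in [6, 19, 20]. For $x\in X$ we have $f(x)=(\Phi x,0)$, and so
$$\|f(x)-f(y)\|^2-\|x-y\|^2=\|\Phi(x-x_0)\|^2-\|x-x_0\|^2-2e_z(x).$$
Now $r\le\|x-y\|$ and $\|x-x_0\|\le2\|x-y\|$. By (4.1), the right side has absolute value at most
$$\tfrac\theta2\|x-x_0\|^2+2\theta\big(r^2+\|x-x_0\|^2\big)\le12\theta\|x-y\|^2=\varepsilon\|x-y\|^2.$$
This implies (1.1). ∎

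In particular, the dimension (1.2) is attained with polynomially many operations for sparse vectors, where nearest points are found by thresholding. Theorem 1.3 shows that, in general, approximate nearest points in a tube around $X$ cannot replace the unrestricted oracle.
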